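# Learning Quantised Neural Networks Exactly: a Polynomial-Time Algorithm for Tapered, Well-Conditioned Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantised neural networks (QNNs) are usually trained by smoothing their stair functions, and experiments suggest hardening the layers from the input towards the output. We prove that a front-to-back procedure can identify an entire deep QNN in polynomial time. We consider plain feedforward networks of fixed depth and precision, in which each width exceeds a sufficiently large constant power of the next. The normalised weight matrices must be well conditioned, with a constant fraction of unit entries in each row. Each neuron must use each of its levels with probability bounded below and have a non-zero outgoing weight. The output weights must be bounded above and below in modulus. From uniformly random inputs and noisy scalar labels, our algorithm recovers every hidden weight and threshold exactly, up to permutations and reflections of neurons. The weights need not be random, and we assume nothing about the correlation between earlier layers and the label. Instead, we prove that every threshold leaves an inverse-polynomial trace in moments of bounded order. As a special case, we exactly learn a worst-case class of dense constant-depth threshold circuits under the uniform distribution.

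## 1 Introduction

A QNN composes integer matrices with stair functions. Its loss is piecewise constant, so practitioners differentiate a smoothed network, using the straight-through estimator (STE) or one of its variants.

Spallanzani, Leonardi and Benini [1] describe these variants through additive noise. They show that, for fixed weights, the smoothed features converge to the quantised ones when the noise is annealed at suitably synchronised rates. Their best dynamic schedules freeze the layers from front to back, an order also used in [2, 3]. This leaves a basic question open. If the data come from a deep QNN, can an efficient procedure find its layers one after another, seeing only the final output?

For unrestricted networks the answer is negative under standard assumptions, because constant-depth threshold circuits compute pseudorandom functions [4]. We give layer-by-layer conditions under which the answer is positive and the recovery is exact.

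**Background & related work.** Analyses of STE treat, for example, shallow teachers [5] and the kernel limit [6]. Convex reformulations fit finite samples with sufficiently wide threshold networks [7]. These results do not identify the hidden layers of a deep target.

The closest recovery result that we know is due to Goel and Panigrahy [8]. They recover the lowest layer of a deep network from Gaussian inputs, assuming high thresholds and suitable coefficients for the upper network. They leave the recovery of all layers as an open direction. Other results concern read-once majority formulas [9], sparse random generative networks [10], and hierarchies with labels at intermediate levels [11]. Dandi et al. [12] use polynomially shrinking layers to study gradient descent on hierarchical targets with Gaussian inputs.

Our targets are functions of many overlapping halfspaces. Under the uniform distribution on $\{0,1\}^d$, functions of $k$ halfspaces can be learned to error $\varepsilon$ in time $d^{O(k^2/\varepsilon^2)}$ [13]. Intersections of regular halfspaces take quasi-polynomial time at constant error [14], and functions of few halfspaces admit a subexponential distribution-free algorithm [15]. In our setting $k$ can be a fixed power of $d$, and we ask for the exact parameters.

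We borrow four techniques: Stein identities for finding the span of a layer [16], identification through infinitesimal symmetries [17], second-order Poincaré inequalities [18], and the derivation of local limit theorems from weak ones and smoothness [19].

**Main contributions.** For networks of fixed depth and precision satisfying assumptions (A1)–(A4) below:

- we prove an asymptotic chain rule for the jumps of the hard network, accurate at the scale of one neuron;
- we deduce that cancellations in later layers cannot hide any threshold from moments of bounded order;
- we give a polynomial-time algorithm, *layerwise exact recovery* (LER), that recovers all hidden layers from uniformly random examples.

LER is a moment method. We make no convergence claim for STE or for the annealing algorithm of [1].

Section 2 states the results, Section 3 presents LER, and Section 4 concludes. All proofs are in Appendix A.

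## 2 Analysing tapered QNNs

### 2.1 Quantisers and exact recovery

Fix integers $L\ge1$ and $M\ge2$. Let $n_0,\dots,n_L$ be the **widths** and $K_0,\dots,K_L\in\{2,\dots,M\}$ the **numbers of levels**. The input $h_0=x$ is uniform on $\{0,\dots,K_0-1\}^{n_0}$. For $\ell=1,\dots,L$, set
$$
z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt{n_{\ell-1}}},\qquad h_\ell=\sigma_\ell(z_\ell),\qquad \sigma_{\ell,j}(t)=\sum_{r=1}^{K_\ell-1}\mathbf 1\{t\ge\theta_{\ell,j,r}\}.
$$
The **weights** $W_\ell$ form an $n_\ell\times n_{\ell-1}$ integer matrix with entries in $[-M,M]$. The **thresholds** increase with $r$ and absorb the biases. Without loss of generality they lie in $(\mathbb Z+\frac12)/\sqrt{n_{\ell-1}}$.

As in [1], the output layer is real-valued. The label $y$ satisfies
$$
\mathbb E[y\mid x]=v_0+\sum_{j=1}^{n_L}v_j\Big(h_{L,j}-\frac{K_L-1}{2}\Big),\qquad |v_0|\le M,\qquad \operatorname{Var}(y\mid x)\le M .
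$$
We assume the following for every $\ell=1,\dots,L$.

- **(A1) Tapering.** $n_{\ell-1}\ge(2n_\ell)^{C_0}$.
- **(A2) Conditioning.** The $n_\ell$ singular values of $W_\ell/\sqrt{n_{\ell-1}}$ lie in $[1/M,M]$. At least a fraction $1/M$ of each row equals $\pm1$.
- **(A3) Calibration.** Each neuron takes each of its levels with probability at least $1/M$.
- **(A4) Connectivity.** If $\ell\ge2$, no column of $W_\ell$ is zero. Also, $1/M\le|v_j|\le M$ for $j\ge1$.

Two operations preserve the network map and these assumptions. One permutes the neurons of a layer. The other **reflects** a neuron: it replaces $h_{\ell,j}$ by $K_\ell-1-h_{\ell,j}$, negates the incoming and outgoing weights, and adjusts the thresholds.

**Theorem 1.** *For all $L$ and $M$ there are constants $C_0,C$ and a randomised algorithm with the following property. The algorithm receives the widths, the numbers of levels, and $n_0^{C}$ independent examples from any network satisfying (A1)–(A4). It runs in time polynomial in $n_0$. With probability at least $0.9$, it returns $W_1,\dots,W_L$ and all thresholds exactly, up to permutations and reflections.*

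In other words, the recovered features are correct on every input. Finding $v$ is then a linear regression on known features.

**Corollary 2.** *Under the same assumptions, suppose that every $K_\ell=2$ and $n_L=1$, so that $h_L$ is the output of a threshold circuit. An equivalent circuit can be found in polynomial time from uniformly random examples, with probability at least $0.8$. This remains true if each label is flipped independently with probability $\beta\le\frac12-\frac1{2M}$.*

Indeed, here $v_1=1-2\beta$. The sign of an empirical covariance resolves the reflection of the output gate.

For weights in $\{-1,1\}$, the condition on columns is automatic, and (A2) holds for all but an exponentially small fraction of matrices. Tapering alone does not make learning easy, since any constant-depth circuit can be padded with idle inputs and neurons until (A1) holds, at polynomial cost.

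**Conventions.** When discussing layer $\ell$, we write
$$
m=n_{\ell-1},\quad n=n_\ell,\quad K=K_\ell,\quad \Delta=m^{-1/2},\quad W=W_\ell,\quad A=\Delta W .
$$
Positive constants $c,C$ may depend on $L$, $M$ and the fixed parameters of a statement, but never on $C_0$. We write $a\lesssim b$ for $a\le(2n)^Cb$. A quantity is **negligible** if its size is $\lesssim m^{-c}$.

Every statement assumes that $C_0$ is sufficiently large, and $C_0$ is chosen last. By (A1), negligible quantities are then smaller than each of the finitely many powers $(2n)^{-C}$ that we need. Norms of polynomials are Euclidean norms of their coefficients, unless stated otherwise.

### 2.2 Jumps and symmetries

Let $G=G_\ell:\mathbb R^n\to\mathbb R$ express $\mathbb E[y\mid x]$ as a function of $z_\ell$. Let $g_{j,r}$ be the jump of $G$ when $z_j$ crosses its $r$-th threshold upwards. It is a function of the other coordinates. In the distributional sense,
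$$
\partial_jG=\sum_r\nu_{j,r},\qquad \nu_{j,r}:=g_{j,r}\,\delta(z_j-\theta_{j,r}).
$$

We also regard the input as a layer. Write $x=\sigma_0(z_0)$, where $z_0$ is standard Gaussian and $\sigma_0$ cuts each axis into $K_0$ equally likely intervals. The learner can sample $z_0$ given $x$.

A Gaussian vector $Z\in\mathbb R^{n_\ell}$ is **$R$-regular for layer $\ell$** if:

- its covariance $\Sigma$ has spectrum in $[1/R,R]$;
- when $Z$ replaces $z_\ell$, every neuron in layers $\ell,\dots,L$ takes each level with probability at least $1/R$.

Let $\varphi$ be the density of $Z$, and write polynomials in the centred variable $\xi=Z-\mathbb EZ$. For a tempered distribution $T$, put $\langle T,p\rangle_Z=T(p\varphi)$. Let $\|T\|_k$ be the Euclidean norm of these pairings over all monomials of degree at most $k$. For a polynomial vector field $F$,
$$
\langle F\cdot\nabla G,p\rangle_Z=\mathbb E\big[G(Z)\,\big(p\,F^\top\Sigma^{-1}\xi-\operatorname{div}(pF)\big)\big].\tag{1}
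$$
These pairings are therefore moments of the label.

Set $P_j=\prod_r(z_j-\theta_{j,r})$ and $E_j=P_je_j$, where $e_j$ is the $j$-th coordinate vector. Then $E_j\cdot\nabla G=0$. When $K=2$, the field $E_j$ dilates $z_j$ about its threshold. For a regularised Heaviside function, that dilation is the same as rescaling its noise, so the identity says that the hard network is a fixed point of annealing.

**Proposition 3.** *Let $Z$ be $R$-regular for layer $\ell\ge1$, and suppose that $\|\nu_{j,r}\|_k\gtrsim1$ for all $j,r$. There is $k'=k'(k,M)$ such that every field $F$ of degree at most $K-1$ satisfies*
$$
\operatorname{dist}\big(F,\operatorname{span}\{E_1,\dots,E_n\}\big)\lesssim\|F\cdot\nabla G\|_{k'}.\tag{2}
$$
*In particular,*
$$
|u|\lesssim\|u\cdot\nabla G\|_{k'}\qquad\text{for all }u\in\mathbb R^n.\tag{3}
$$

### 2.3 A chain rule for jumps

Let $Z$ be $R$-regular for layer $\ell-1$, where $1\le\ell\le L$. Fix a coordinate $a$ and its $r$-th threshold $\theta$. The **pinned law** $Q$ is the law of the other coordinates $Z_{-a}$ given $Z_a=\theta$.

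Set $X=Ah$, where $h_a=r-1$ and $h_b=\sigma_{\ell-1,b}(Z_b)$ for $b\ne a$. Crossing $\theta$ changes $X$ to $X+\Delta W_{\cdot a}$. Let $X'$ be Gaussian with the mean and covariance that $X$ has under $Q$.

**Proposition 4.** *The vector $X'$ is $R'$-regular for layer $\ell$, where $R'$ depends only on $R$ and $M$. For every monomial $p$ of degree at most $k$,*
$$
\Delta^{-1}\,\mathbb E_Q\big[\big(G(X+\Delta W_{\cdot a})-G(X)\big)\Psi\big]=\langle W_{\cdot a}\cdot\nabla G,p\rangle_{X'}+\text{negligible}\tag{4}
$$
*holds for each of the following choices:*

1. *$\Psi=p(X-\mathbb E_QX)$;*
2. *a suitable polynomial $\Psi$ in $Z_{-a}-\mathbb EZ_{-a}$, of degree at most $k$ and norm at most $(2m)^C$.*

Equation (4) is a backpropagation rule for the true jumps of the hard network. By (3), its right-hand side cannot be small for every $p$. Alternating the two propositions gives the main structural result.

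**Theorem 5.** *Assume (A2), (A4), and (A1) with $C_0$ sufficiently large in terms of $L,M,R$. There are $k,C$, depending only on $L,M,R$, such that*
$$
\|\nu_{j,r}\|_k\ge(2n_\ell)^{-C}
$$
*for every layer $\ell\ge1$, every Gaussian that is $R$-regular for it, and all $j,r$.*

A neuron's mean effect on the output may cancel exactly. The theorem says that its effect on some moment of bounded order survives.

## 3 The LER algorithm

LER recovers one layer, freezes it, and proceeds to the next. It first finds the rows of $W_\ell$ approximately, and then determines each integer weight and threshold. All expectations are estimated from fresh examples. The degree $k$ is a constant depending on $L$ and $M$.

**Algorithm 1 (LER).** For $\ell=1,\dots,L$, compute $z=z_{\ell-1}$ and $h=h_{\ell-1}$ with the frozen layers, and perform four steps.

1. **Span.** Let $\Sigma=\operatorname{Cov}z$. Equip the polynomials of degree at most $k$ with the $L^2$ inner product of $N(\mathbb Ez,\Sigma)$. Define a linear map $\mathcal T$ from $\mathbb R^m$ to this space by
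$$
(\mathcal Tu,q)=\mathbb E[y\,\partial_u^*q],\qquad \partial_u^*q=u^\top\Sigma^{-1}(z-\mathbb Ez)\,q-u\cdot\nabla q .
$$
Let $D$ be diagonal with $D_a=\operatorname{Cov}(h_a,z_a)/\operatorname{Var}z_a$. Apply $D^{-1}$ to the top $n$ right singular vectors of $\mathcal T$. Let the rows of $B$ be an orthonormal basis of their span.

2. **Directions.** Put $\xi=B(h-\mathbb Eh)$. Evaluate the right-hand side of (1) with this $\xi$, its covariance, and $y$ in place of $G(Z)$. Doing so for all monomials of degree at most $k$ defines a linear map on fields of degree at most $K-1$.

   Draw a standard Gaussian field $F$ in the span of its bottom $n$ right singular vectors. Let $J$ be the Jacobian of the degree-$(K-1)$ part of $F$ at an independent standard Gaussian point.

   For each unit left eigenvector $\hat o_j$ of $J$, form $\hat a_j=B^\top\hat o_j$. Among the entries of $\sqrt m\,\hat a_j$ with modulus at least $1/(2M)$, let $s_j$ be the $\lceil m/(2M)\rceil$-th smallest modulus. Let $\hat A$ have rows $\hat a_j/s_j$.

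3. **Weights.** For each $a\le m$, let $\theta$ be the first threshold of coordinate $a$. Let $\mathbb E_-$ and $\mathbb E_+$ condition on $z_a\in[\theta-1/m,\theta)$ and $z_a\in[\theta,\theta+1/m)$. Let $\hat X$ be $\sum_{b\ne a}\hat A_{\cdot b}h_b$ centred under $\mathbb E_-$, and let $\Gamma$ be its covariance under $\mathbb E_-$. Solve by least squares
$$
\sum_{i=1}^n w_i\,\mathbb E_-\big[y\big((\Gamma^{-1}\hat X)_i\,p(\hat X)-\partial_ip(\hat X)\big)\big]=\frac{\mathbb E_+[y\,p(\hat X)]-\mathbb E_-[y\,p(\hat X)]}{\Delta},\tag{5}
$$
over monomials $p$ of degree at most $k$. Round $w$ to obtain column $a$ of $W_\ell$.

4. **Thresholds.** Compute $z_\ell$. For each $j$ and each $t\in\Delta\mathbb Z$ with $|t|\le M^2\sqrt m$, form
$$
\Phi_j(t)=\Delta^{-1}\Big(\mathbb E\big[y\,p(z_\ell-\mathbb Ez_\ell)\,\mathbf 1\{z_{\ell,j}=t\}\big]\Big)_{\deg p\le k}.
$$
Output the $K-1$ midpoints $t+\Delta/2$ with the largest values of $|\Phi_j(t+\Delta)-\Phi_j(t)|$.

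The analysis of Step 1 uses a mean-square form of the synchronised annealing of [1]. We smooth layer $\ell$ at scale $\eta$ and layer $\ell-1$ at scale $\eta^4$. The output then changes negligibly, while the earlier layer can be differentiated as if it were linear.

## 4 Conclusions

We proved that tapered QNNs of fixed depth and precision are exactly learnable in polynomial time from uniform examples, provided that they are well conditioned, calibrated and connected. The argument runs in both directions through the network. Detectability of the jumps propagates backwards from the output, and exact recovery proceeds forwards from the input. Quantisation helps in both: stair functions supply the symmetries, and integer parameters allow errors to be rounded away before the next layer.

The tapering exponent and the running-time exponent depend on $L$ and $M$. They are large, and we have not optimised them. Networks with comparable widths remain open, as does the question of whether an STE variant can achieve the same recovery.

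## Appendix A. Proofs

We call $(Z,\sigma,W)$ an **$R$-triple** if:

- $Z$ is Gaussian with at most $m$ coordinates, and its covariance $\Sigma$ has spectrum in $[1/R,R]$;
- $\sigma$ is a coordinatewise quantiser as in Section 2.1, and every level of every $\sigma_a(Z_a)$ has probability at least $1/R$;
- $W$ has $n$ rows, integer entries in $[-M,M]$, and at least $m/R$ entries $\pm1$ per row;
- $A=\Delta W$ has singular values in $[1/R,R]$.

For such a triple and a fixed $b\in\Delta\mathbb Z^n$, define
$$
X=b+A\sigma(Z),\qquad Y=AD(Z-\mathbb EZ),\qquad U=(X-\mathbb EX,\,Y).
$$
Here $D$ is diagonal, and $D_a$ is the sum of the values of the density of $Z_a$ at its thresholds. Gaussian integration by parts gives $\operatorname{Cov}(\sigma(Z),Z)=D\Sigma$. Let $(X',Y')$ be Gaussian with the mean and covariance of $(X,Y)$, and define $U'$ accordingly.

A **test polynomial** has bounded degree and norm $\lesssim1$. A **step function** has size $\lesssim1$ and depends only on the output of a coordinatewise quantiser with at most $M$ levels.

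**Lemma 6.** *Every $R$-triple has the following properties.*

*(i) The thresholds of $\sigma_a$ are within $C$ of $\mathbb EZ_a$ and at least $c$ apart. The matrices $D$, $\operatorname{Cov}X$ and $\operatorname{Cov}Y=\operatorname{Cov}(X,Y)$ have spectra in $[c,C]$. The variable $u\cdot(\sigma(Z)-\mathbb E\sigma(Z))$ is sub-Gaussian with constant $C|u|$.*

*(ii) There is a coupling with $\mathbb E|U-U'|\lesssim m^{-1/16}$.*

*(iii) If $\mathbb E|\tilde X-X'|$ is negligible, any coordinatewise quantiser with at most $M$ levels agrees on $\tilde X$ and $X'$ outside an event of negligible probability. Moreover, $\mathbb E[g(X)q(U)]-\mathbb E[g(X')q(U')]$ is negligible for every step function $g$ and test polynomial $q$.*

*(iv) For every test polynomial $p$ there is a test polynomial $q$, of no larger degree, with $\mathbb E[q(Y')\mid X']=p(X'-\mathbb EX')$.*

*Proof.* (i) The claims about thresholds involve only $Z$ and $\sigma$. They follow from Chebyshev's inequality and the upper bound on the density of $Z_a$. They imply the bounds on $D$ and $\operatorname{Cov}Y=AD\Sigma DA^\top=\operatorname{Cov}(X,Y)$.

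For square-integrable functions $f_a$,
$$
\operatorname{Var}\sum_af_a(Z_a)\le R^2\sum_a\operatorname{Var}f_a(Z_a).\tag{6}
$$
To see this, expand each $f_a$ in Hermite polynomials. The contribution of degree $j$ is a quadratic form in the $j$-th entrywise power of the correlation matrix. By Schur's inequality, this power has norm at most that of the correlation matrix, which is at most $R^2$. In particular, $\operatorname{Cov}\sigma(Z)\preceq CI$.

Now split off independent additive noise:
$$
Z=Z^\circ+\zeta/\sqrt R,\tag{7}
$$
where $\zeta$ is standard Gaussian and independent of the Gaussian vector $Z^\circ$. Given $Z^\circ$, the variables $\sigma_a(Z_a)$ are independent. When $Z_a^\circ$ is within $C$ of its mean, every level has conditional probability at least $c$. Hence $\operatorname{Cov}\sigma(Z)\succeq cI$, and the bounds on $\operatorname{Cov}X$ follow.

The conditional mean of $\sigma(Z)$ is a $C$-Lipschitz function of $Z^\circ$. Gaussian concentration and the conditional Hoeffding inequality give the sub-Gaussian bound.

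(ii) Put $\rho=m^{-1/8}$. Convolve each $\sigma_a$ with a smooth density supported on $[-\rho,\rho]$, obtaining $\sigma_a^\rho$ with
$$
|(\sigma_a^\rho)'|\le C/\rho,\qquad |(\sigma_a^\rho)''|\le C/\rho^2,\qquad \mathbb E(\sigma_a^\rho-\sigma_a)^2(Z_a)\le C\rho .
$$
Let $X^\rho=\mathbb EX+A(\sigma^\rho(Z)-\mathbb E\sigma^\rho(Z))$. By (6),
$$
\mathbb E|X^\rho-X|^2\lesssim\rho.\tag{8}
$$

Set $V=(X^\rho-\mathbb EX,Y)$. As a function of $Z$, each $V_i$ has gradient of norm at most $C/\rho$ and a diagonal Hessian of operator norm at most $C\Delta/\rho^2$. Let $\tilde Z$ be an independent copy of $Z$, and define
$$
Z_t=\mathbb EZ+t(Z-\mathbb EZ)+\sqrt{1-t^2}\,(\tilde Z-\mathbb EZ),\qquad
\tau_{ij}=\int_0^1\nabla V_i(Z_t)^\top\Sigma\,\nabla V_j(Z)\,dt .
$$
The Gaussian covariance identity gives $\mathbb E[V_i\psi(V)]=\sum_j\mathbb E[\tau_{ij}\partial_j\psi(V)]$. In particular, $\mathbb E\tau=\operatorname{Cov}V$. The Gaussian Poincaré inequality in $(Z,\tilde Z)$ gives $\operatorname{Var}\tau_{ij}\le C\Delta^2/\rho^6=Cm^{-1/4}$.

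Let $N$ be an independent centred Gaussian with covariance $\operatorname{Cov}V$. Then
$$
\frac{d}{dt}\mathbb E\psi(\sqrt t\,V+\sqrt{1-t}\,N)=\frac12\sum_{i,j}\mathbb E\big[(\tau_{ij}-\mathbb E\tau_{ij})\,\partial_{ij}\psi(\sqrt t\,V+\sqrt{1-t}\,N)\big].
$$
Thus $|\mathbb E\psi(V)-\mathbb E\psi(N)|\lesssim m^{-1/8}\sup\|\nabla^2\psi\|$. Mollifying a $1$-Lipschitz function at scale $m^{-1/16}$ shows that the Wasserstein-1 distance between $V$ and $N$ is $\lesssim m^{-1/16}$.

By (8), the same bound holds between $U$ and $V$. It also holds between $U'$ and $N$: couple them using a Gaussian vector with the covariance of $(U,V)$.

(iii) Let $\delta=\mathbb E|\tilde X-X'|$. A disagreement requires either $|\tilde X-X'|>\sqrt\delta$ or a coordinate of $X'$ within $\sqrt\delta$ of a threshold. Both events have probability $\lesssim\sqrt\delta$. The second claim follows from (ii) and Cauchy–Schwarz, since all fixed moments of $U$ and $U'$ are $\lesssim1$.

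(iv) Write $Y'=\Lambda(X'-\mathbb EX')+N$, with $N$ independent of $X'$. By (i), $\Lambda$ and $\Lambda^{-1}$ have bounded norms. Take $q(y)=\mathbb E\,p(\Lambda^{-1}(y+\mathrm i\tilde N))$, where $\tilde N$ is an independent copy of $N$. This is a real test polynomial. The law of $N+\mathrm i\tilde N$ is invariant under multiplication by unit complex numbers, so every non-constant monomial in it has mean zero. The identity follows. ∎

One neuron moves $X$ by only $O(\Delta)$ per coordinate, which is less than the error in Lemma 6(ii). We therefore need an estimate at individual lattice points.

**Lemma 7.** *Consider an $R$-triple. Let $t\in\Delta\mathbb Z$, $|t'-t|\le M\Delta$ and $|e|_\infty\le M\Delta$. Let $g$ be a step function that does not depend on coordinate $i$, and let $q$ be a test polynomial. Then $\mathbb P(X_i=t)\le C\Delta$ and, uniformly in these choices,*
$$
\Delta^{-1}\mathbb E\big[\mathbf 1\{X_i=t\}\,g(X+e)\,q(U)\big]=\varphi_i(t')\,\mathbb E\big[g(X')q(U')\mid X_i'=t'\big]+\text{negligible},
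$$
*where $\varphi_i$ is the density of $X'_i$.*

*Proof.* Let $\mathcal S$ be a set of $s$ indices with $W_{ia}=\pm1$. In (7), condition on $\mathcal F=(Z^\circ,(\zeta_a)_{a\notin\mathcal S})$. With probability at least $1-e^{-s/2}$,
$$
\sum_{a\in\mathcal S}(Z_a^\circ-\mathbb EZ_a)^2\le4Rs .
$$
On this event, at least half of the variables $\sigma_a(Z_a)$, $a\in\mathcal S$, take both $0$ and $1$ with conditional probability at least $c$. The conditional characteristic function of $X_i/\Delta$ therefore has modulus at most $e^{-cs\omega^2}$ on $[-\pi,\pi]$. By Fourier inversion, its conditional mass function $\mu$ satisfies
$$
\mu(u)\le C/\sqrt s,\qquad|\mu(u+1)-\mu(u)|\le C/s.\tag{9}
$$
Taking $s\ge m/R$ proves $\mathbb P(X_i=t)\le C\Delta$.

Define
$$
S(\psi,t)=\Delta^{-1}\mathbb E[\mathbf 1\{X_i=t\}\psi(U)],\qquad I(\psi,t)=\varphi_i(t)\,\mathbb E[\psi(U')\mid X_i'=t].
$$
First suppose that $\psi$ has supremum norm and Lipschitz constant at most $1$. Take $\alpha=1/100$ and $s=\lceil m^{1-\alpha}\rceil$, and let $\bar U=\mathbb E[U\mid\mathcal F]$.

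The coordinates of $U-\bar U$ are conditionally sub-Gaussian with constant $Cm^{-\alpha/2}$. So $|U-\bar U|\lesssim m^{-\alpha/4}$ outside an event of probability at most $4n\exp(-cm^{\alpha/2})$. Since $\mathbb P(X_i=t)\le C\Delta$, replacing $\psi(U)$ by $\psi(\bar U)$ changes $S(\psi,t)$ by $\lesssim m^{-\alpha/4}$. The variable $\psi(\bar U)$ is $\mathcal F$-measurable, so (9) gives, for lattice points $t,u$,
$$
|S(\psi,t)-S(\psi,u)|\lesssim m^{-\alpha/4}+m^\alpha|t-u| .
$$

Let $w$ be a multiple of $\Delta$ within a factor two of $m^{-2\alpha}$, and put $\kappa(u)=w^{-1}(1-|u|/w)_+$. The weights $\Delta\kappa(u-t)$ sum to one over the lattice. Averaging shows that $S(\psi,t)$ is within $\lesssim m^{-\alpha/4}$ of $\mathbb E[\kappa(X_i-t)\psi(U)]$.

By Lemma 6(ii), replacing $U$ by $U'$ in this expectation costs $\lesssim m^{4\alpha-1/16}$. Gaussian regression on $X_i'$ shows that $I(\psi,\cdot)$ has Lipschitz constant $\lesssim1$. Hence
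$$
|S(\psi,t)-I(\psi,t')|\lesssim m^{-\alpha/4}.\tag{10}
$$

Now let $q$ have degree at most $k$, and put $\eta=m^{-\alpha/(8k+8)}$. Choose a cutoff $\chi(U)\in[0,1]$ with Lipschitz constant $\lesssim1/\eta$ such that:

- $\chi=1$ if $|U|\le1/\eta$ and every $X_j$, $j\ne i$, is at least $2\eta$ from the thresholds of $g$;
- $\chi=0$ if $|U|\ge2/\eta$ or some such $X_j$ is within $\eta$ of a threshold.

On the support of $\chi$ we have $g(X+e)=g(X)$. The function $\chi gq$ has supremum norm and Lipschitz constant $\lesssim\eta^{-k-1}$, so (10) applies to it with negligible error.

It remains to bound the contribution of $(1-\chi)|q|$ to $S$ and $I$. The region $|U|>1/\eta$ contributes negligibly by the sub-Gaussian bounds. The rest is dominated by a function $\psi_1$, obtained by multiplying $|q|$ by a radial cutoff and by bumps supported within $3\eta$ of the thresholds. It obeys the same bounds as $\chi gq$.

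For $j\ne i$, the conditional variance of $X_j'$ given $X_i'$ is at least $c$. Cauchy–Schwarz therefore gives $I(\psi_1,t')\lesssim\sqrt\eta$. By (10), $S(\psi_1,t)$ is negligible too. ∎

### Proof of Proposition 3

Translate so that $\mathbb EZ=0$. The thresholds are then bounded and separated, as in Lemma 6(i). For every fixed degree $d$, both $\|z_iT\|_d$ and $\|\partial_iT\|_d$ are $\lesssim\|T\|_{d+1}$. Consequently,
$$
\|\mathcal DT\|_d\lesssim\|T\|_{d+C}\tag{11}
$$
whenever $\mathcal D$ is a differential operator of bounded order whose coefficients are test polynomials. The increase in degree depends only on the order and on the degrees of the coefficients. Also, $\|\nu_{j,r}\|_d\lesssim1$.

Let $T=F\cdot\nabla G$. We first isolate one jump, using the operator $P_j^K\partial_j^K$.

For $i\ne j$, the term $F_i\partial_iG$ is piecewise polynomial in $z_j$, of degree at most $K-1$, with breaks only at roots of $P_j$. Its $K$-th derivative in $z_j$ consists of Dirac derivatives of order at most $K-1$ at these roots. Multiplication by $P_j^K$ kills them.

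For $i=j$, we use
$$
P_j^K\delta^{(K)}(z_j-\theta_{j,r})=(-1)^KK!\,P_j'(\theta_{j,r})^K\,\delta(z_j-\theta_{j,r}).
$$
Multiplying by a Lagrange polynomial in $z_j$ selects one threshold. Thus an operator covered by (11) sends $T$ to $b\nu$, where $\nu=\nu_{j,r}$ and $b=F_j|_{z_j=\theta_{j,r}}$.

We next extract the coefficients of $b$. Suppose that $\deg b\le d$, and let $\alpha$ be a multi-index of size $d$ in the variables other than $z_j$. Write $P^\alpha=\prod_iP_i^{\alpha_i}$. In the Leibniz expansion, every term with a derivative on $\nu$ is killed by $P^\alpha$. Hence
$$
P^\alpha\partial^\alpha(b\nu)=\alpha!\,b_\alpha P^\alpha\nu .
$$
The roots of $P_i$ are bounded and separated, so there are polynomials $a_i,c_i$ in $z_i$, of bounded degree and norm, with $a_iP_i+c_iP_i'=1$. Since $P_i\partial_i\nu=0$, for $s\ge1$ we have
$$
\Big(a_i+\frac{c_i}{s}\partial_i\Big)(P_i^s\nu)=P_i^{s-1}\nu .
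$$
These operators remove $P^\alpha$ one factor at a time. By (11) and the hypothesis, $|b_\alpha|\lesssim\|b\nu\|_{k''}$ for some $k''=k''(k,M)$.

Subtract the terms of degree $d$ and repeat with $d-1$. The subtraction changes $\|b\nu\|_{k''}$ by $\lesssim\max_\alpha|b_\alpha|$. After at most $K$ rounds, every coefficient of $b$ is $\lesssim\|T\|_{k'}$ for some $k'=k'(k,M)$.

Finally, let $\lambda_j$ be the coefficient of $z_j^{K-1}$ in $F_j$, which is a constant. The polynomial $F_j-\lambda_jP_j$ has degree at most $K-2$ in $z_j$. It is therefore the Lagrange interpolant of the $K-1$ restrictions just bounded. This proves (2).

Each $P_j$ is monic and non-constant, with bounded coefficients. So a constant field $u$ is at distance at least $c|u|$ from the span of the $E_j$, which proves (3). ∎

### Proof of Proposition 4

We may assume $R\ge M$. Let $Q_0$ be the unconditional law of $Z_{-a}$. By Bayes' rule, $dQ_0/dQ$ is the density of $Z_a$ at $\theta$ divided by its conditional density at $\theta$ given $Z_{-a}$. The conditional variance lies in $[1/R,R]$, the conditional mean has variance at most $R$, and $|\theta-\mathbb EZ_a|\le C$. Hence $\mathrm{KL}(Q_0\|Q)\le C$. By data processing, every event $\mathcal E$ satisfies
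$$
Q_0(\mathcal E)\log\frac1{Q(\mathcal E)}\le C+\log2.\tag{12}
$$

The vectors $X$ and $A\sigma_{\ell-1}(Z)$ differ by $\lesssim\Delta$. By Lemma 6(ii)–(iii), under the unconditional law they give the same features in layer $\ell$ outside an event of negligible probability. When $X$ is fed to layer $\ell$, each level of each subsequent neuron thus has $Q_0$-probability at least $1/(2R)$. By (12), its $Q$-probability is at least $c$. The same holds for the levels of $h_b$, $b\ne a$.

The covariance of $Q$ is a Schur complement, so its spectrum lies in $[1/R,R]$. Deleting one column changes the singular values of $A$ negligibly. Therefore Lemmas 6 and 7 apply under $Q$, with a larger constant in place of $R$. Lemma 6(i)–(iii) shows that $X'$ is $R'$-regular.

Move from $X$ to $X+\Delta W_{\cdot a}$ one lattice step at a time. A step in coordinate $i$ changes $G$ by
$$
\operatorname{sign}(W_{ia})\sum_s\mathbf 1\{X_i=t_s\}\,g_{i,s}(X+e),\tag{13}
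$$
where $|t_s-\theta_{i,s}|\le M\Delta$ and $|e|_\infty\le M\Delta$. There are $|W_{ia}|$ such steps. Summing Lemma 7 over all steps shows that, for $\Psi=q(U)$, the left-hand side of (4) is
$$
\sum_iW_{ia}\sum_s\varphi_i(\theta_{i,s})\,\mathbb E\big[g_{i,s}(X')q(U')\mid X_i'=\theta_{i,s}\big]+\text{negligible}.
$$
This proves (4) whenever $\mathbb E[q(U')\mid X']=p(X'-\mathbb EX')$.

The first choice of $\Psi$ clearly has this property. For the second, take $\Psi=q(Y)$ from Lemma 6(iv). The vector $Y$ is affine in $Z_{-a}-\mathbb EZ_{-a}$ with bounded coefficients, which gives the required degree and norm. ∎

By (13) and Lemma 7, we also have
$$
Q\big(G(X+\Delta W_{\cdot a})\ne G(X)\big)\lesssim\Delta.\tag{14}
$$

### Proof of Theorem 5

We use backward induction on the layer, proving the statement for every $R$. In layer $L$, we have $\nu_{j,r}=v_j\delta(z_j-\theta_{j,r})$. Hence $|\langle\nu_{j,r},1\rangle|\ge c$.

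Assume the statement for layer $\ell\ge2$. Let $Z$ be $R$-regular for layer $\ell-1$, and pin neuron $a$ at its $r$-th threshold $\theta$. By Proposition 4, $X'$ is $R'$-regular for layer $\ell$. The induction hypothesis and Proposition 3 give (3) under $X'$.

By (A4), $|W_{\cdot a}|\ge1$. So some monomial $p$ of bounded degree satisfies $|\langle W_{\cdot a}\cdot\nabla G,p\rangle_{X'}|\gtrsim1$. For $C_0$ large, this term dominates the error in (4).

Take the second choice of $\Psi$ in Proposition 4. The pairing $\langle\nu_{a,r},\Psi\rangle_Z$ equals the expectation in (4) multiplied by the density of $Z_a$ at $\theta$, which is at least $c$. Its modulus is therefore $\gtrsim\Delta$. Dividing by the norm of $\Psi$ gives $\|\nu_{a,r}\|_k\ge(2m)^{-C}$ for a bounded $k$.

Starting from a given $R$, the induction uses only finitely many regularity constants. One choice of $C_0$ thus suffices. ∎

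### Proof of Theorem 1

**Comparison with Gaussian pre-activations.** Put $Z_0=z_0$. Recursively, let $Z_\ell$ be Gaussian with the mean and covariance of $X=A\sigma_{\ell-1}(Z_{\ell-1})$.

We claim that there is $R=R(L,M)$ with the following property. For any fixed $C_1\ge1$ and sufficiently large $C_0$, each $Z_\ell$ is $R$-regular and admits a coupling with
$$
\mathbb P(\sigma_\ell(Z_\ell)\ne h_\ell)+\mathbb E|Z_\ell-z_\ell|\le(2n_\ell)^{-C_1}.\tag{15}
$$
Moreover, $\mathbb E|z_\ell-\mathbb EZ_\ell|^j\le C(j)\,n_\ell^{j/2}$ for $j\le C_1$.

This is immediate for $\ell=0$. Suppose that it holds for $\ell-1$. Then $z_\ell=X$ except with probability at most $m^{-C_1}$, and both vectors have entries bounded by $M^2\sqrt m$. Lemma 6(i) gives the moment bound and the covariance bounds for $Z_\ell$. Lemma 6(ii)–(iii) makes the left-hand side of (15) negligible, so (15) follows from (A1). Together with (A3), it gives level probabilities at least $1/(2M)$. This proves the claim.

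Choose $k$ so that Theorem 5, (2) and (3) hold with degree $k$, both for every $Z_\ell$ and for the Gaussians obtained by pinning in Proposition 4. This choice does not depend on $C_1$.

Suppose that the layers before $\ell$ have been recovered exactly. Relabel the true network to agree with them. Every statistic used at layer $\ell$ is computed from polynomially many expectations. Each integrand is a product of some of the following factors:

- the label $y$;
- a polynomial in $z_{\ell-1}-\mathbb EZ_{\ell-1}$, of bounded degree and norm at most $m^C$;
- a function of $h_{\ell-1}$ bounded by $m^C$;
- the indicator of an interval for one coordinate of $z_{\ell-1}$.

Replace $(z_{\ell-1},h_{\ell-1},y)$ by $(Z,\sigma_{\ell-1}(Z),G(X))$, where $Z=Z_{\ell-1}$. By (15), Gaussian anti-concentration and Cauchy–Schwarz, each expectation changes by less than any prescribed inverse power of $m$, provided that $C_1$ is large. Chebyshev's inequality gives the same accuracy for empirical means, using polynomially many examples and with failure probability at most $1/(20L)$.

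The windows in Step 3 have probability at least $c/m$. The covariance matrices that we invert are well conditioned, by Lemma 6(i) and the comparisons below. Centring, conditioning and inversion therefore amplify errors by at most $m^C$. We may thus analyse this Gaussian model, allowing errors of $m^{-2}$ in the vectors and operators formed by the algorithm. In the notation of Lemma 6, $X'$ has the law of $Z_\ell$.

**Step 1 finds the row space.** We first show that $\mathcal T$ is negligible on $\ker(AD)$.

Put $\eta=m^{-1/32}$, so that $\rho=\eta^4$. Let $G^\eta$ be the convolution of $G$ with a smooth product density supported on $[-\eta,\eta]^n$. Then $|\nabla G^\eta|\lesssim1/\eta$, and $G^\eta=G$ at points more than $\eta$ from every threshold. By Lemma 6(ii) and (8),
$$
\mathbb E|G(X)-G^\eta(X^\rho)|^2\lesssim\eta+\frac{m^{-1/16}}{\eta}+\frac{\rho}{\eta^2},
$$
which is negligible.

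The Hermite expansion gives $\|\partial_u^*q\|_{L^2}\le C|u|\,\|q\|_{L^2}$ for $\deg q\le k$, with no dependence on $m$. We may therefore replace $G(X)$ by $G^\eta(X^\rho)$ in $\mathcal T$, at negligible cost in operator norm. Integration by parts gives
$$
\mathbb E[G^\eta(X^\rho)\,\partial_u^*q]=\mathbb E\big[q\,\nabla G^\eta(X^\rho)\cdot A\operatorname{diag}((\sigma^\rho)'(Z))\,u\big].
$$
We have $|\mathbb E(\sigma_a^\rho)'(Z_a)-D_a|\le C\rho$. Since $|A_{ia}|\le M\Delta$, inequality (6) yields
$$
\big\|A\operatorname{diag}((\sigma^\rho)'(Z))\,u-ADu\big\|_{L^2}\lesssim(\rho+\Delta/\rho)\,|u| .
$$
The quantity $(\rho+\Delta/\rho)/\eta$ is negligible, which proves the assertion.

We next show that $\mathcal T$ has $n$ singular values $\gtrsim1$. For a unit vector $t\in\mathbb R^n$, put $u=\Sigma DA^\top t$ and $e=(\operatorname{Cov}Y)t$. Both have norms in $[c,C]$. By (3), some monomial $p$ satisfies $|\langle e\cdot\nabla G,p\rangle_{X'}|\gtrsim1$. Take $q$ from Lemma 6(iv). Then
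$$
\partial_u^*[q(Y)]=(t\cdot Y)\,q(Y)-e\cdot\nabla q(Y).
$$
By Lemma 6(iii), replacing $(X,Y)$ by $(X',Y')$ changes $(\mathcal Tu,q(Y))$ negligibly. The vector $X'-Y'$ is independent of $Y'$. Integration by parts in $Y'$, first for a mollification of $G$, therefore identifies the resulting expectation with $\langle e\cdot\nabla G,p\rangle_{X'}$. As $\|q(Y)\|_{L^2}\lesssim1$, we obtain $\|\mathcal Tu\|\gtrsim|u|$ on an $n$-dimensional space.

Each of the top $n$ right singular vectors has the form $\mathcal T^*q/s$, with $\|q\|_{L^2}=1$ and $s\gtrsim1$. Its projection onto $\ker(AD)$ is thus negligible. After applying $D^{-1}$, we conclude that $\|B-B_0\|$ is negligible for some $B_0$ whose orthonormal rows span the row space of $A$.

**Step 2 finds the rows approximately.** Write $A=OB_0$. The square matrix $O$ has singular values in $[1/M,M]$. Let $o_j$ be its rows and $u_j$ the columns of $O^{-1}$.

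By Lemma 6(i), $\xi-O^{-1}(X-\mathbb EX)$ is negligible in every fixed $L^s$ norm. By Lemma 6(iii), the map formed in Step 2 is then negligibly close to the map (1) for $X'$, written in the coordinates $O^{-1}(X'-\mathbb EX')$.

By Proposition 3, the kernel of the latter map is spanned by the $n$ fields $P_j(o_j\cdot\xi)u_j$, with $P_j$ written in the centred variable. Its other singular values are $\gtrsim1$. Hence the orthogonal projection onto the estimated kernel is negligibly close to the true one.

Apply both projections to the same standard Gaussian field. For the true kernel, the result is $\sum_j\alpha_jP_j(o_j\cdot\xi)u_j$, where $\alpha$ is Gaussian with covariance at least $(2n)^{-C}I$. The Jacobian of its leading part at the Gaussian point $\gamma$ is
$$
O^{-1}\operatorname{diag}(\lambda_j)\,O,\qquad\lambda_j=(K-1)\,\alpha_j\,(o_j\cdot\gamma)^{K-2}.
$$
With probability at least $1-1/(20L)$, the sampled vectors have norms $\lesssim1$, every $|o_j\cdot\gamma|\gtrsim1$, and $|\lambda_i-\lambda_j|\gtrsim1$ for all $i\ne j$. This follows from Markov's inequality, Gaussian anti-concentration and a union bound.

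On this event, $OJO^{-1}$ is a negligible perturbation of a diagonal matrix with separated entries. By Gershgorin's theorem, its eigenvalues are real and simple. The eigenvector equations show that its unit left eigenvectors are negligibly close to signed coordinate vectors. Thus, after relabelling, $\hat a_j$ is negligibly close to $\pm A_{j\cdot}/|A_{j\cdot}|$.

All but a negligible fraction of the entries of $\sqrt m\,\hat a_j$ are consequently negligibly close to $\pm W_{ja}/|A_{j\cdot}|$. The smallest non-zero modulus among the latter is $1/|A_{j\cdot}|\ge1/M$, and it occurs at least $m/M$ times. So $s_j-1/|A_{j\cdot}|$ is negligible. After reflections, $\|\hat A-A\|$ is negligible.

**Step 3 finds every weight.** Fix $a$, and use the notation of Proposition 4 with $r=1$. In the lower and upper windows, the label means are $G(X)$ and $G(X+\Delta W_{\cdot a})$, respectively.

For $|u|\le1/m$, the law of $Z_{-a}$ given $Z_a=\theta+u$ is a translate of $Q$ by a vector of norm at most $C/m$. Its density with respect to $Q$ is within $C/m$ of $1$ in $L^2(Q)$. Replacing both window laws by $Q$ therefore changes the expectations in (5) by $\lesssim1/m$. This remains negligible after division by $\Delta$.

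By Lemma 6(i) under $Q$, for every fixed $s$,
$$
\|p(\hat X)-p(X-\mathbb E_QX)\|_{L^s(Q)}\lesssim m^{-c},
$$
where $c$ does not depend on $s$. By (14) and Hölder's inequality, this replacement changes the right-hand side of (5) by $\lesssim\Delta^{-1/s}m^{-c}$. That is negligible for a sufficiently large fixed $s$.

Proposition 4 now shows that the right-hand side of (5) equals $\sum_iW_{ia}\langle\partial_iG,p\rangle_{X'}$, up to a negligible error. By Lemma 6(iii) and (1), the coefficient of $w_i$ equals $\langle\partial_iG,p\rangle_{X'}$, up to a negligible error. By (3), the system has smallest singular value $\gtrsim1$.

Its least-squares solution is therefore negligibly close to the integer vector $W_{\cdot a}$. Rounding recovers that vector exactly, for every $a$.

**Step 4 finds every threshold.** Return to the unpinned model. On the event $X_j=t$, the function $G$ agrees with the step function obtained by fixing its $j$-th argument at $t$. Apply Lemma 7 at $t$ and at $t+\Delta$, taking $t'=t+\Delta/2$ both times.

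If $t'$ is not a threshold, the two step functions coincide, and $\Phi_j(t+\Delta)-\Phi_j(t)$ is negligible. If $t'=\theta_{j,r}$, the difference equals $(\langle\nu_{j,r},p\rangle_{X'})_p$ up to a negligible error. By Theorem 5, its norm is $\gtrsim1$. The $K-1$ largest differences thus occur exactly at the thresholds.

**Conclusion.** Given exact recovery of the earlier layers, layer $\ell$ is recovered exactly with probability at least $1-1/(10L)$. Induction gives success probability at least $0.9$.

All degrees are bounded, so all matrices and sample sizes are polynomial in $n_0$. The spectral computations have inverse-polynomial gaps and need only inverse-polynomial numerical accuracy. The running time is therefore polynomial in $n_0$. ∎
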